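# Sketching for Two-Stage Least Squares with High-Dimensional Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Standard sketches keep more rows than there are regressors, so they cannot be small when a regression has millions of fixed effects. This paper determines, up to logarithmic factors, the memory needed to approximate a fixed-effects instrumental variables estimate in one pass over arbitrarily ordered data. There are $K$ factors with $q$ levels each. The variables are recorded with $O(\log q)$ bits and are bounded once the effects are removed. Let $\varepsilon$ be the error tolerance, $\rho$ the instrument strength and $\delta$ the fill rate of the table of levels. Suppose these are below small constants, with $(\varepsilon\rho)^{-2}\le q$ and $\delta\ge1/q$. For one regressor and one instrument, the worst-case memory is $(\varepsilon\rho)^{-2}$ with one factor, $\min\{q,(\varepsilon\rho\delta)^{-2}\}$ with two, and $q$ with three or more. The lower bounds cover all algorithms. The two-factor upper bound rests on a theorem about sampling levels that needs no connectivity assumption.

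Keywords: sketching, two-stage least squares, fixed effects, streaming, lower bounds

## 1 Introduction

Many of the largest regressions in economics control for workers and firms, stores and products, or origins, destinations and dates. The researcher wants a few coefficients, but the design has a dummy variable for every level of every factor. Existing methods that allow the records to arrive in any order store at least one number per level (e.g., Gaure, 2013; Clarke et al., 2023).

Sketching is a natural way to save memory. Lee and Ng (2020, 2022) show that two-stage least squares (2SLS) computed from a CountSketch with $m$ rows approaches the full-sample estimate at rate $m^{-1/2}$ when the number of regressors is fixed. Wang et al. (2024) and Epperly and Webber (2026) give precise results for least squares. These analyses need more rows than regressors: once the sketched dummies have rank $m$, they fit every sketched variable perfectly. Spectral sparsification exploits the sparsity of dummies (Kelner and Levin, 2013), but it too keeps at least one row per effect.

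This paper asks when the $m^{-1/2}$ rate can be attained with far less memory than there are fixed effects. The model is

$$y_i=X_i^T\beta_0+\alpha_1(g_{i1})+\dots+\alpha_K(g_{iK})+e_i,\qquad i=1,\dots,n,\tag{1}$$

where $g_{ik}$ is the level of factor $k$ and $Z_i$ is a vector of instruments. We hold the data fixed and approximate the full-sample estimate.

The answer depends on the number of factors. Consider one regressor and one instrument of strength $\rho$, with bounded residuals and a table of levels whose fill rate is $\delta$. In the parameter range of Theorem 4, and up to logarithmic factors, we obtain the following.

| Factors, with $q$ levels each | Memory necessary and sufficient for error $\varepsilon$ |
|---|---|
| One | $(\varepsilon\rho)^{-2}$ |
| Two | $\min\{q,\ (\varepsilon\rho\delta)^{-2}\}$ |
| Three or more | $q$ |

One factor leaves the $m^{-1/2}$ rate intact. A second factor multiplies the worst-case error by $1/\delta$, however many levels there are. With a third, no algorithm can use much less than one bit per level, even when a constant fraction of the table is filled.

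The main technical result concerns two factors. Keep about $m$ random levels of each factor and run the fixed-effects regression on the resulting subtable. We show that its residual moments have error of order $\delta^{-1}\sqrt{\log q/m}$ for every pattern of missing cells. The difficulty is that dropping levels can disconnect the design and let the effects absorb variation that they could not absorb before.

Section 2 defines the estimator and the computational model. Sections 3 and 4 construct the sketches, and Section 5 shows that their size is optimal. Section 6 discusses the choice of $m$, and Section 7 concludes. Proofs are in Appendix A.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. For a matrix $A$, $\|A\|_F$ is the Frobenius norm, $\|A\|_1$ the sum of the absolute entries, $A^+$ the Moore–Penrose inverse and $\operatorname{col}(A)$ the column space. The positive semidefinite order is $\preceq$. The positive constants $c$ and $C$ depend only on $K$ and on the number of variables in $(y_i,X_i,Z_i)$, which are fixed. Probabilities refer to the coins of the algorithm.

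## 2 Two-Stage Least Squares with Fixed Effects

Record $i$ consists of a *cell* $g_i\in[q_1]\times\dots\times[q_K]$ and a vector $w_i=(y_i,X_i^T,Z_i^T)^T$. Let $q=\max_kq_k\ge2$, and let $h$ be the largest number of records in any cell. The *fill rate* is

$$\delta:=\frac{n}{h\,q_1\cdots q_K}.$$

When $h=1$, it is the fraction of cells that are occupied.

Let $W$ have rows $w_i^T$. Let $D$ be the matrix of dummies, with rows $D_i^T$, and put $P=DD^+$ and $M=I-P$. The matrix of residual moments is

$$\Omega:=n^{-1}W^TMW.$$

By the Frisch–Waugh–Lovell theorem, the 2SLS estimator in (1) is

$$\hat\beta=(\Omega_{XZ}\Omega_{ZZ}^{-1}\Omega_{ZX})^{-1}\Omega_{XZ}\Omega_{ZZ}^{-1}\Omega_{Zy}.\tag{2}$$

A sketched estimator $\tilde\beta$ replaces $\Omega$ by an estimate $\tilde\Omega$. If the matrices inverted in (2) have eigenvalues bounded away from zero, then $\tilde\beta$ inherits the rate of $\tilde\Omega$. We therefore state upper bounds for $\Omega$.

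**Assumption 1.** (i) Every entry of $MW$ lies in $[-1,1]$. (ii) For an integer $b$, we have $n,q\le2^b$, and every entry of $W$ is a multiple of $2^{-b}$ of absolute value at most $2^b$.

Part (i) measures each variable in units of its largest residual. Part (ii) fixes the word length and is the only restriction on the size of the effects.

An *$S$-bit algorithm* reads the records once, in an arbitrary order, and carries a state of $S\ge1$ bits from each record to the next. It computes its answer from the final state. It is told $n,h,b,q_1,\dots,q_K$. We do not charge for time or temporary workspace. Our algorithms use only fresh coin flips, while our lower bounds also allow free access to a random string, and hence to ideal hash functions.

## 3 Sketching with One Factor

Let $K=1$. Let $k_i$ be the number of records after record $i$ that share its level, and let $\bar w_i$ be their mean. The forward orthogonal deviation of Arellano and Bover (1995) is

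$$w_i^*:=\sqrt{k_i/(k_i+1)}\,(w_i-\bar w_i),$$

with $w_i^*=0$ if $k_i=0$. Draw $i_1,\dots,i_m$ independently and uniformly from $[n]$, and set

$$\tilde\Omega=m^{-1}\sum_{l=1}^m w_{i_l}^*w_{i_l}^{*T}.$$

Each sampled deviation is found by selecting a record and following its level to the end of the file, a device due to Alon et al. (1999).

**Theorem 1.** Let $K=1$ and let Assumption 1 hold. Then $\tilde\Omega$ can be computed with $Cmb$ bits. It is unbiased for $\Omega$, and each entry has variance at most $4/m$.

The sampled rows contain no fixed effects, so ordinary inference applies to them.

**Corollary 1.** Consider a sequence of such data sets with one regressor $x$ and one instrument $z$. Suppose that $|\Omega_{zx}|$ and $n^{-1}\sum_iz_i^{*2}(y_i^*-x_i^*\hat\beta)^2$ are bounded away from zero. Let $\mathrm{se}(\tilde\beta)$ be the heteroskedasticity-robust standard error computed from the sampled rows. If $m\to\infty$, then

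$$(\tilde\beta-\hat\beta)/\mathrm{se}(\tilde\beta)\to_dN(0,1),$$

with no restriction on $q/m$.

## 4 Sketching with Two Factors

Let $K=2$. Keep each level of factor $k$ independently with probability $\pi_k=\min\{1,m/q_k\}$, and keep a record if both of its levels are kept. The subscript $\mathcal S$ refers to this subtable. In particular, $P_{\mathcal S}$ and $M_{\mathcal S}$ are formed from its own dummies. Define

$$\tilde\Omega_{\mathcal S}:=\frac{W_{\mathcal S}^TM_{\mathcal S}W_{\mathcal S}}{\pi_1\pi_2n}.$$

**Theorem 2.** Let $K=2$ and let Assumption 1(i) hold. Every entry of $\tilde\Omega_{\mathcal S}-\Omega$ has expected absolute value at most

$$\frac{35}{\delta}\sqrt{\frac{\log q}{m}}.$$

The resulting $\tilde\beta$ is the usual two-way estimator applied to the subtable.

Theorem 2 differs from earlier results in two respects. Analyses of two-way effects typically depend on the connectivity of the graph that links the factors (Jochmans and Weidner, 2019), and no such quantity appears here. Sampling rows and columns is also familiar from the bootstrap (Owen, 2007) and from cut and constraint satisfaction problems (Alon et al., 2003; Rudelson and Vershynin, 2007; Barak et al., 2011). Those optimization results concern unknowns in a bounded set. Fixed effects are unbounded, and small differences can accumulate along a long chain of levels.

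The subtable may still contain about $hm^2$ records. Algorithm 1 compresses it further. Its ingredients are online leverage sampling (Cohen et al., 2016), a preconditioned stochastic iteration, and the removal of bias by multiplying independent estimates (as in Kong and Valiant, 2018).

**Algorithm 1: Residual cross products**

*Input:* a stream of records and a base rate $p_0\in(0,1]$.

1. Maintain a sparse matrix $H_i$ with $G_i\preceq H_i\preceq\frac43G_i$, where $G_i=\sum_{j\le i}D_jD_j^T$. Appendix A.3 gives a deterministic construction. Let $H$ be the final matrix.
2. Let $p_i$ be the least power of two that is at least $\min\{1,\,p_0+64D_i^TH_i^+D_i\}$. Put record $i$ in each of $2b+1$ samples independently with probability $p_i$. Let $\Xi_s$ be diagonal, with entry $1/p_i$ if $i$ is in sample $s$ and zero otherwise.
3. For a column $y$ of $W$, start from $\theta=0$ and, for $s=1,\dots,b$, update
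$$\theta\leftarrow\theta+H^+D^T\Xi_s(y-D\theta).$$
For a column $y'$, obtain $\theta'$ in the same way from samples $b+1,\dots,2b$.
4. Return $(y-D\theta)^T\Xi_{2b+1}(y'-D\theta')$.

**Theorem 3.** Let Assumption 1 hold.

(i) If $K=2$, then for every $m\ge1$ there is a one-pass estimator of $\Omega$ with expected peak memory at most $Cmb^4$ bits and expected absolute error at most $C\delta^{-1}\sqrt{\log q/m}$ in each entry.

(ii) For any $K$ and $m\ge q$, there is a one-pass estimator with the same memory bound and expected absolute error at most $Cm^{-1/2}$ in each entry.

## 5 Optimality of the Sketches

Take one regressor $x$ and one instrument $z$, so that $\hat\beta=\Omega_{zy}/\Omega_{zx}$. Consider the data sets with $q_1=\dots=q_K=q$ that satisfy Assumption 1, have fill rate at least $\delta$, and have $|\Omega_{zx}|\ge\rho$. Let $S_K$ be the least $S$ for which some $S$-bit algorithm achieves

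$$|\tilde\beta-\hat\beta|\le\varepsilon(1+|\hat\beta|)\tag{3}$$

with probability at least $2/3$ on each of these data sets.

**Assumption 2.** (i) $0<\varepsilon,\rho\le1/32$ and $(\varepsilon\rho)^{-2}\le q$. (ii) $1/q\le\delta\le1/8$, with $\delta\le2^{-11}$ if $K\ge3$. (iii) $b\ge1+K\log_2q$.

**Theorem 4.** Let Assumption 2 hold, and define

$$m_1=(\varepsilon\rho)^{-2},\qquad m_2=\min\{q,(\varepsilon\rho\delta)^{-2}\},\qquad m_K=q\quad(K\ge3).$$

Then

$$\frac{c\,m_K}{\log^2q}\le S_K\le C\,m_Kb^5.$$

For $K=2$, the lower bound holds even if the file is sorted by the first factor. For $K\ge3$, an algorithm that makes $\ell$ passes needs at least $cq/\ell$ bits.

The known streaming lower bound for regression (Clarkson and Woodruff, 2009) concerns general designs and the whole coefficient vector. Theorem 4 concerns one coefficient and controls that are dummies. It shows that the factor $1/\delta$ in Theorem 2 is a property of the problem, shared by every algorithm with much less than $q$ bits.

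The two lower bounds for $K\ge2$ arise differently. With two factors, the residual variation in a long, densely filled chain of levels can depend on whether many thin paths close the chain into a cycle. With three factors, a record can force one effect to equal the sum of two others. Repeated doubling then lets a single record determine a constant share of the residual variation. The expressive power of such equations is well known (e.g., Kyng and Zhang, 2017).

## 6 The Choice of $m$

If $\Omega_{zx}$ and $\Omega_{zy}$ are each estimated to within $\varepsilon\rho/2$, where $\varepsilon\le1$, then

$$|\tilde\beta-\hat\beta|=\frac{|\tilde\Omega_{zy}-\hat\beta\tilde\Omega_{zx}|}{|\tilde\Omega_{zx}|}\le\varepsilon(1+|\hat\beta|).\tag{4}$$

By Chebyshev's and Markov's inequalities, the estimators in Theorems 1 and 2 satisfy (3) with probability at least $1-\alpha$ when, respectively,

$$m\ge\frac{32}{\alpha\varepsilon^2\rho^2}\qquad\text{and}\qquad m\ge\Big(\frac{140}{\alpha\varepsilon\rho\delta}\Big)^2\log q.$$

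These constants are conservative.

Theorem 4 also says when sketching can help. Fix $\varepsilon$ and $\rho$, and take a $q\times q$ table with $h=1$. Up to logarithmic factors, a uniform guarantee with memory much smaller than $q$ is possible exactly when the average level has many more than $\sqrt q$ records. A well-filled store-by-product table meets this condition. A matched sample with a few links per unit does not.

## 7 Extensions and Future Research

We have characterized the memory needed for one-pass instrumental variables estimation with fixed effects and bounded residuals. The upper bounds cover least squares by taking $Z=X$. They also apply to dummy instruments. If $M_1$ removes the control dummies and $M_2$ removes both the controls and the instruments, then 2SLS is a function of $W^TM_1W-W^TM_2W$. Each term can be sketched when Assumption 1 holds for its design.

Our lower bounds concern worst-case data and orderings. Random orderings or a stochastic model for the regressors may permit smaller sketches. We have not optimized the logarithmic factors or the running time of Algorithm 1, and we give a limit distribution only for one factor.

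## A Proofs

### A.1 Proof of Theorem 1 and Corollary 1

Adding a vector $w$ to a group of $k$ vectors with mean $\bar w$ increases their centered cross-product matrix by $\frac k{k+1}(w-\bar w)(w-\bar w)^T$. Adding the records in reverse order gives $\sum_iw_i^*w_i^{*T}=W^TMW$, which proves unbiasedness.

The deviations are unchanged if $W$ is replaced by $MW$, so their entries lie in $[-2,2]$. A product of two entries of a sampled row therefore has second moment at most $4\max_l\Omega_{ll}\le4$. This gives the variance bound.

Each sampler replaces its stored record by record $i$ with probability $1/i$. It also stores the number and the sum of the later records with the same level. This takes $Cb$ bits.

For the corollary, $\hat\beta$ is bounded. The sampled values of $z^*(y^*-x^*\hat\beta)$ are independent, identically distributed and uniformly bounded, with mean zero and variance bounded away from zero. Lindeberg's theorem applies to their sum. All sample moments in the standard error are consistent by boundedness, and Slutsky's lemma finishes the proof. ∎

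### A.2 Proof of Theorem 2

Call a matrix *balanced* if all its row and column sums vanish. Call $R'$ a *shrinkage* of $R$ if each entry of $R'$ lies between zero and the corresponding entry of $R$.

In Lemmas 1 and 3, $R$ is a balanced $q_1\times q_2$ matrix with entries in $[-1,1]$ and rows $R_j^T$. Define symmetric matrices $L_j$ and $L$ by

$$f^TL_jf=\min_{a\in\mathbb R}\sum_k|R_{jk}|(f_k-a)^2,\qquad L=\sum_jL_j.$$

Each $L_j$ is a weighted graph Laplacian on $[q_2]$, and $0\preceq L_j\preceq I$. A vector in the kernel of $L$ is constant on the support of each $R_j$. Hence $R_j\in\operatorname{col}(L)$.

The first lemma bounds an electrical energy by the entropy of a heat kernel. Gurel-Gurevich et al. (2026) use this idea to study the localization of electrical flows.

**Lemma 1.** $\sum_jR_j^TL^+R_j\le2q_2\log q_2$.

*Proof.* Let $\mu$ be a probability vector on $[q_2]$. For a nonzero row $j$, let $a$ be the mean of $\sqrt{\mu_k}$ with weights $|R_{jk}|$. Since $R_j$ sums to zero,

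$$(R_j^T\mu)^2=\Big(\sum_kR_{jk}(\mu_k-a^2)\Big)^2\le\sum_k|R_{jk}|(\sqrt{\mu_k}-a)^2\ \sum_k|R_{jk}|(\sqrt{\mu_k}+a)^2.$$

The last sum is at most $4\sum_k|R_{jk}|\mu_k\le4$. Thus

$$\sum_j(R_j^T\mu)^2\le4\sqrt\mu^{\,T}L\sqrt\mu.$$

Let $\mu_t$ be a column of $e^{-tL}$. For $t>0$ it is a probability vector that is positive on one component of the graph and zero elsewhere. Apply $4(\sqrt u-\sqrt v)^2\le(u-v)(\log u-\log v)$ on each edge of that component to get

$$4\sqrt{\mu_t}^{\,T}L\sqrt{\mu_t}\le(\log\mu_t)^TL\mu_t=\frac d{dt}\Big(-\sum_k\mu_{t,k}\log\mu_{t,k}\Big).$$

Entropy lies in $[0,\log q_2]$, so $\int_0^\infty\sum_j(R_j^T\mu_t)^2\,dt\le\log q_2$. Sum over the $q_2$ columns and use $R_j^TL^+R_j=2\int_0^\infty\|e^{-tL}R_j\|^2dt$. ∎

**Lemma 2** (Tropp, 2012, Lemma 3.4). If $A_j$ are finitely many independent, bounded, symmetric random matrices, then

$$\mathbb E\operatorname{tr}\exp\Big(\sum_jA_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{A_j}\Big).$$

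**Lemma 3.** Keep each row of $R$ independently with probability $\pi$, and let $\bar R$ be the matrix of kept rows. Then $\bar R$ has a balanced shrinkage $R'$ with

$$\mathbb E\|\bar R-R'\|_1\le16\,q_2\sqrt{\pi q_1\log q_2}.$$

*Proof.* **Step 1: the column sums.** Let $\xi_j$ indicate that row $j$ is kept. The vector of column sums of $\bar R$ is $g=\sum_j(\xi_j-\pi)R_j$. Put

$$\bar L=\sum_j\xi_jL_j,\qquad E=g^T(\pi L)^+g,\qquad\lambda=\lambda_{\max}(\tfrac\pi2L-\bar L).$$

Here $\lambda\ge0$, since both Laplacians annihilate constants. Lemma 1 gives $\mathbb EE\le2q_2\log q_2$.

For $u\in[0,1]$,

$$\log\mathbb Ee^{(\pi/2-\xi_j)u}\le\pi(u/2+e^{-u}-1)\le0.$$

Lemma 2 with $A_j=(\pi/2-\xi_j)L_j$ therefore gives $\mathbb Ee^\lambda\le q_2$. With $\Lambda:=E+\lambda q_2$, we obtain

$$\mathbb E\Lambda\le3q_2\log q_2.\tag{5}$$

By Cauchy–Schwarz and the definition of $\lambda$, every $f$ satisfies

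$$(g^Tf)^2\le2E\,(f^T\bar Lf+\lambda\|f\|^2).\tag{6}$$

**Step 2: a potential.** Fix a sample with $v\ge1$ rows, and let $N=vq_2$. Regard the kept rows and the columns as vertices. Entry $(j,k)$ is a flow of size $|R_{jk}|$, directed from $j$ to $k$ if it is positive and from $k$ to $j$ if it is negative. Balanced matrices are exactly the flows that are conserved at every vertex.

Choose a balanced shrinkage $R'$ that maximizes $\|R'\|_1$, and put $Q=\bar R-R'$. Form an auxiliary graph as follows. For each directed edge $u\to u'$, include the arc $u\to u'$ with gain $1$ if $Q$ is nonzero on the edge, and the arc $u'\to u$ with gain $-1$ if $R'$ is nonzero on it. No cycle has positive gain, since pushing flow around it would increase $\|R'\|_1$.

Let the integer $\phi(u)$ be the largest gain of a walk ending at $u$. On each directed edge $u\to u'$,

$$\phi(u')\ge\phi(u)+1\ \text{ if }Q\ne0,\qquad\phi(u')\le\phi(u)+1\ \text{ if }R'\ne0.\tag{7}$$

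Give each row mass $1/v$ and each column mass $1/q_2$. The total mass is $2$, and a set of mass $a$ spans at most $Na^2/4$ entries. Let $a_t$ be the mass of the layer $\{\phi=t\}$.

**Step 3: the flow across a cut.** Let $U_t=\{\phi>t\}$. By (7), no flow of $Q$ leaves $U_t$. Let $F_t$ be the amount that enters. The amounts of $R'$ that enter and leave are equal; call each $B_t$. By (7), $R'$ enters only from layer $t$ to layer $t+1$. Hence $B_t\le N(a_t+a_{t+1})^2/4$, and

$$\sum_t\sqrt{B_t}\le2\sqrt N.\tag{8}$$

Let $f$ be the indicator of the columns in $U_t$. The rows conserve flow, so $g^Tf=F_t$. In the definition of $L_j$, take $a=1$ if $j\in U_t$ and $a=0$ otherwise. This gives $f^T\bar Lf\le F_t+2B_t$. By (6),

$$F_t^2\le2E(F_t+2B_t+\lambda q_2),\qquad\text{so}\qquad F_t\le3\Lambda+2\sqrt{\Lambda B_t}.\tag{9}$$

**Step 4: counting.** This step adapts the layering argument for acyclic flows in Karger and Levine (1998). Fix $s>0$. Scan the nonempty layers in increasing order, and start a new block whenever adding the next layer would bring the mass of the current block above $s$. Any two consecutive blocks have total mass above $s$, so there are at most $4/s$ boundaries between blocks.

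A block of mass above $s$ is a single layer and contains no flow of $Q$. The other blocks together span at most $Ns/2$ entries, each of size at most one. All remaining flow of $Q$ crosses a boundary. By (8) and (9),

$$\|Q\|_1\le Ns/2+12\Lambda/s+4\sqrt{\Lambda N}.$$

Optimizing over $s$ gives $\|Q\|_1\le9\sqrt{\Lambda N}$, which also holds if no row is kept. The lemma follows from Cauchy–Schwarz, (5) and $\mathbb EN=\pi q_1q_2$. ∎

*Proof of Theorem 2.* Let $r$ be a column of $MW$. Let $R_{jk}$ be the sum of $r_i$ over cell $(j,k)$, divided by $h$. Then $R$ is balanced, with entries in $[-1,1]$.

Apply Lemma 3 to the rows of $R$, and then to the columns of the resulting shrinkage. A stage with $\pi_k=1$ needs no correction. We obtain a balanced shrinkage $R''$ of the subtable $R_{\mathcal S}$ with

$$\mathbb E\|R_{\mathcal S}-R''\|_1\le32\,\pi_1\pi_2q_1q_2\sqrt{\log q/m}.$$

Divide $h(R_{jk}-R''_{jk})$ equally among the records of each kept cell, and call the resulting vector $u$. Its entries lie in $[-1,1]$, because they are no larger in absolute value than the cell means of $r$. The vector $r_{\mathcal S}-u$ has cell sums $hR''$, so it is orthogonal to the dummies of the subtable. Thus $\|P_{\mathcal S}r_{\mathcal S}\|^2\le\|u\|^2\le h\|R_{\mathcal S}-R''\|_1$. With $N_0:=h\pi_1\pi_2q_1q_2$,

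$$\mathbb E\|P_{\mathcal S}r_{\mathcal S}\|^2\le32N_0\sqrt{\log q/m}.\tag{10}$$

Let $r,r'$ be the full-sample residuals of columns $y,y'$. Since $y-r$ and $y'-r'$ are sums of effects,

$$y_{\mathcal S}^TM_{\mathcal S}y'_{\mathcal S}=r_{\mathcal S}^Tr'_{\mathcal S}-r_{\mathcal S}^TP_{\mathcal S}r'_{\mathcal S}.$$

The expected absolute value of the last term is at most the right side of (10).

For the first term, let $c_{jk}\in[-h,h]$ be the cell sum of $r_ir_i'$. Write each inclusion indicator, divided by its probability, as $1+\zeta_j$ or $1+\zeta_k'$. These variables are centered, with variances at most $q_1/m$ and $q_2/m$. Then

$$\frac{r_{\mathcal S}^Tr'_{\mathcal S}}{\pi_1\pi_2}-r^Tr'=\sum_{j,k}c_{jk}(\zeta_j+\zeta'_k+\zeta_j\zeta'_k).$$

The three sums are uncorrelated, and each has variance at most $(hq_1q_2)^2/m$. Since $hq_1q_2/n=1/\delta$, the expected error is at most $(\sqrt3+32\sqrt{\log q})/(\delta\sqrt m)$. ∎

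### A.3 Proof of Theorem 3

**Lemma 4** (Batson et al., 2012). For finitely many vectors $u_i\in\mathbb R^v$ and $\eta\in(0,1)$, there are weights $s_i\ge0$, at most $Cv/\eta^2$ of them nonzero, such that

$$\sum_iu_iu_i^T\preceq\sum_is_iu_iu_i^T\preceq(1+\eta)\sum_iu_iu_i^T.$$

**Lemma 5.** Run Algorithm 1 on $n_0$ records that satisfy Assumption 1(ii) and have $v$ dummies. Suppose that $y-r$ and $y'-r'$ lie in $\operatorname{col}(D)$, where $r,r'$ have entries in $[-1,1]$. The expected peak memory is at most $C(v+p_0n_0)b^4$ bits. As an estimate of $y^TMy'$, the output has root mean squared error at most

$$C\big(\sqrt v/p_0+\sqrt{n_0/p_0}+\|Pr\|^2+\|Pr'\|^2\big).$$

*Proof.* **Memory.** Partition the records read so far into blocks whose sizes are distinct powers of two, and store a weighted subset of each block. When two blocks of equal size merge, apply Lemma 4 with $\eta=1/(10b)$. Then round the weights up to multiples of $\eta$, which adds at most $\eta$ times the block's own Gram matrix.

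A record takes part in at most $b$ merges, so the total distortion is at most $(1+2\eta)^b<4/3$. Taking traces shows that the weights are at most $2n_0$. Hence $H_i$ is stored as $Cvb^3$ weighted rows of $Cb$ bits each. The $p_i$ are deterministic.

Let $\ell_i=D_i^TG_i^+D_i$, and let $\Delta_i$ be the product of the nonzero eigenvalues of $G_i$, with $\Delta_0=1$. If record $i$ does not raise the rank, then $\Delta_{i-1}=(1-\ell_i)\Delta_i$, so $\ell_i\le\log(\Delta_i/\Delta_{i-1})$. If it does, then $\ell_i=1$ and $\Delta_i/\Delta_{i-1}$ is the squared distance from $D_i$ to the span of the earlier rows. The product of these squared distances is the Gram determinant of linearly independent integer vectors, so it is at least one.

Since $\Delta_{n_0}\le(Kn_0)^v$, we get $\sum_i\ell_i\le v(1+\log(Kn_0))$. Each sample therefore has expected size at most $C(p_0n_0+vb)$.

**The iteration.** Let $\tau_i=P_{ii}$ and $\omega_i=1/p_i-1$. Since $0<\tau_i\le\ell_i\le\frac43D_i^TH_i^+D_i$,

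$$\omega_i\le\min\{1/p_0,\ 1/(48\tau_i)\}.\tag{11}$$

For a vector $u$ and a symmetric matrix $B=PBP$,

$$\|P\operatorname{diag}(u)P\|_F^2\le\sum_i\tau_iu_i^2,\qquad\sum_iB_{ii}^2/\tau_i\le\|B\|_F^2.\tag{12}$$

The first inequality follows from $\sum_kP_{ik}^2=\tau_i$. The second is Cauchy–Schwarz applied to $B_{ii}=\sum_kP_{ik}B_{ki}$.

Put $\Gamma=DH^+D^T$, so that $\frac34P\preceq\Gamma\preceq P$. The residuals in Step 3 satisfy $e_0=y$ and $e_{s+1}=e_s-\Gamma\Xi_{s+1}e_s$. Their means are

$$\mathbb Ee_s=My+(I-\Gamma)^sPy=r+u_s,$$

where $u_s\in\operatorname{col}(D)$ and $\|u_s\|\le\|Pr\|+4^{-s}\|y\|$. Their covariance matrices $V_s=PV_sP$ satisfy $V_0=0$ and

$$V_{s+1}=(I-\Gamma)V_s(I-\Gamma)+\Gamma\operatorname{diag}(\omega_i\mathbb Ee_{s,i}^2)\Gamma.$$

With $B_s=2u_su_s^T+V_s$, we have $\mathbb Ee_{s,i}^2\le2+(B_s)_{ii}$. By (11), (12) and $\sum_i\tau_i\le v$,

$$\|V_{s+1}\|_F\le\frac{\|V_s\|_F}{16}+\frac{2\sqrt v}{p_0}+\frac{\|B_s\|_F}{48}\le\frac{\|V_s\|_F+\|Pr\|^2+16^{-s}\|y\|^2}{12}+\frac{2\sqrt v}{p_0}.$$

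Assumption 1(ii) gives $\|y\|^2\le8^b$. Put $A=\sqrt v/p_0+\|Pr\|^2+\|Pr'\|^2\ge1$. Iterating yields $\|V_b\|_F\le CA$ and $\|B_b\|_F\le CA$.

**The output.** Write the final residuals as $e=My+t$ and $e'=My'+t'$. The vectors $t,t'$ are independent and lie in $\operatorname{col}(D)$, and their means have norm at most one. Thus $e^Te'=y^TMy'+t^Tt'$, and

$$\mathbb E(t^Tt')^2\le\|\mathbb Ett^T\|_F\,\|\mathbb Et't'^T\|_F\le CA^2.$$

Given $e$ and $e'$, the output is unbiased for $e^Te'$. Its expected conditional variance is $\sum_i\omega_i\mathbb Ee_i^2\,\mathbb Ee_i'^2$. By Cauchy–Schwarz, (11) and (12), this is at most $C(n_0/p_0+A^2)$. ∎

*Proof of Theorem 3.* For (i), draw and store the kept levels before reading the file. Their number $v$ has mean at most $2m$, and the number $n_0$ of kept records has mean at most $N_0$. If $N_0\le m$, store the subtable and use Theorem 2.

Otherwise, apply Algorithm 1 to the subtable with $p_0=m/N_0$, and divide the output by $\pi_1\pi_2n$. Condition on the kept levels and use Lemma 5 with $r_{\mathcal S}$ and $r'_{\mathcal S}$. By (10), the expected absolute error in estimating $y_{\mathcal S}^TM_{\mathcal S}y'_{\mathcal S}$ is at most $CN_0\sqrt{\log q/m}$. Since $N_0/(\pi_1\pi_2n)=1/\delta$, Theorem 2 completes the proof.

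For (ii), store all records if $n\le m$. Otherwise apply Lemma 5 to the whole file with $p_0=m/n$, $r=My$ and $r'=My'$. Then $Pr=Pr'=0$ and $v\le Km$. ∎

### A.4 Proof of Theorem 4

The upper bounds follow from Theorems 1 and 3 and (4). Take $m$ of order $(\varepsilon\rho)^{-2}$, $(\varepsilon\rho\delta)^{-2}\log q$ or $q$, as appropriate, so that (3) holds with probability $0.9$. Abort if the memory exceeds ten times its expected bound.

For the lower bounds, two parties, Alice and Bob, each construct part of the file. Alice runs the algorithm on her part and sends its state to Bob. We use the following results, which allow shared randomness.

**Lemma 6.** Each task below requires $cN$ bits of interactive communication for success probability $2/3$.

(i) (Chakrabarti and Regev, 2012.) Given $u,u'\in\{-1,1\}^N$ with $|u^Tu'|\ge\sqrt N$, find the sign of $u^Tu'$.

(ii) (Razborov, 1992.) Given $I,I'\subseteq[N]$ with $|I\cap I'|\le1$, decide whether they intersect.

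The next lemma is a version of the hidden hypermatching bound of Verbin and Yu (2011). We give the short proof, which follows Gavinsky et al. (2008), for the parameters we need.

**Lemma 7.** Let $t\ge\log_2N+20$. Alice has a uniform $\xi\in\{0,1\}^{2Nt}$. Bob has uniformly random disjoint sets $I_1,\dots,I_N\subset[2Nt]$ of size $t$, and the bits $\gamma_l=\chi\oplus\bigoplus_{j\in I_l}\xi_j$, where $\chi$ is a uniform bit. The variables $\xi$, $(I_l)$ and $\chi$ are independent. After one message of $N-7$ bits from Alice, Bob cannot find $\chi$ with probability $2/3$.

*Proof.* Fix the coins. Except with probability $2^{-7}$, the set $A$ of inputs that produce Alice's message has density $a\ge2^{-N}$. Let $f=1_A/a$, with Fourier–Walsh coefficients $\hat f$. The hypercontractive inequality of Kahn et al. (1988) gives

$$\sum_T\vartheta^{|T|}\hat f(T)^2\le a^{-2\vartheta}\qquad(0<\vartheta\le1).$$

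Given $A$ and the sets, the chi-square divergence of the $N$ parities from the uniform law is $\sum_{\emptyset\ne T\subseteq[N]}\hat f(\bigcup_{l\in T}I_l)^2$. When $|T|=k$, the union is uniform among $\binom{2Nt}{kt}\ge(2N/k)^{kt}$ sets. Taking $\vartheta=k/N$ bounds the expected divergence by

$$\sum_{k=1}^NN^k\Big(\frac k{2N}\Big)^{kt}\Big(\frac Nk\Big)^{kt}4^k=\sum_{k=1}^N(4N2^{-t})^k\le2^{-17}.$$

The expected total variation distance is thus at most $2^{-9}$. The uniform law is unchanged when all bits are flipped, so Bob succeeds with probability at most $\frac12+2^{-7}+2^{-9}$. ∎

**One factor.** Let $N=\lfloor(16\varepsilon\rho)^{-2}\rfloor\le q$, and let $\rho'\in[4\rho,8\rho)$ be a power of two. Give each coordinate $j$ of the inputs in Lemma 6(i) its own $\lfloor q/N\rfloor$ levels. For each of these levels, Alice supplies the record $(y,x,z)=(0,\rho'u_j,u_j)$ and Bob supplies $(-u'_j,0,0)$.

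Assumption 1 holds, the fill rate is at least $1/2$, and

$$\Omega_{zx}=\rho'/4,\qquad\hat\beta=u^Tu'/(\rho'N).$$

Since $|\hat\beta|\ge2\varepsilon$, an estimate that satisfies (3) has the correct sign. Hence $S_1\ge cN$.

In the two remaining cases we use the fact that (3) distinguishes $\hat\beta=0$ from $\hat\beta\ge3\varepsilon$.

**Two factors.** Set $\eta=\varepsilon\rho\delta$ and

$$t=\lceil\log_2q\rceil+20,\qquad\nu=\Big\lfloor\frac{\min\{\sqrt q,1/\eta\}}{10^4\,t}\Big\rfloor.$$

If $\nu<4$, the claim follows from $S_2\ge1$. Otherwise put

$$N=\nu^2,\qquad u=\lceil200\eta q/\nu\rceil,\qquad\sigma=u\nu,$$

and let $L$ be the least even integer with $L\ge\max\{4t+2,\,24\eta q^2/\sigma^2\}$. Take the inputs of Lemma 7.

*Construction.* Call the levels of the two factors rows and columns. To *join* a set of rows to a set of columns means to put one record in each cell of their product. A *port* is a set of $u$ columns. To *connect* two ports means to join $u$ new rows to both of them.

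For each $j\in[2Nt]$ and $s\in\{0,1\}$, create ports $\mathrm{In}_{j,s}$ and $\mathrm{Out}_{j,s}$. Alice connects $\mathrm{In}_{j,s}$ to $\mathrm{Out}_{j,s\oplus\xi_j}$.

Bob builds two *chains*, indexed by $s\in\{0,1\}$. Each has layers $0,\dots,L$ of $\sigma$ levels, alternately columns and rows, with consecutive layers joined. The first and last layers are each split into $\nu$ ports, numbered modulo $\nu$. For each $I_l=\{j_1,\dots,j_t\}$ and each $s$, he connects

- port $l$ of the last layer of chain $s$ to $\mathrm{In}_{j_1,s}$;
- $\mathrm{Out}_{j_k,s}$ to $\mathrm{In}_{j_{k+1},s}$, for $k<t$;
- $\mathrm{Out}_{j_t,s}$ to port $l$ of the first layer of chain $s\oplus\gamma_l$.

There are now $N$ return paths of $4t+2$ steps from the end of chain $s$ to the start of chain $s\oplus\chi$.

Direct the records along the chains and return paths. Let $\psi_i=1$ if record $i$ points from a row to a column, and $\psi_i=-1$ if it points the other way. Set $\psi_i=0$ on Alice's unused connections. Each level has as many incoming as outgoing records, so $D^T\psi=0$. For any function $\phi$ of the levels, the vector with entries $\psi_i[\phi(\text{head})-\phi(\text{tail})]$ lies in $\operatorname{col}(D)$.

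Set $y=z=(-1)^s\psi$ on chain $s$, and $y=z=0$ on the other records built so far. Set $x=0$ on all of them.

*Residuals.* Suppose $\chi=1$. Let $\phi$ rise by one at each step of chain 0, fall by one at each step of chain 1, and stay constant along the return paths. This shows that $My=0$.

Suppose $\chi=0$, and let $\vartheta=L/(L+4t+2)\ge1/2$. On the component of chain $s$, the vector $y-(-1)^s\vartheta\psi$ corresponds to increments that sum to zero around the cycle of layers. It therefore lies in $\operatorname{col}(D)$, and $My=(-1)^s\vartheta\psi$ on that component. Each step around a cycle contains $\sigma^2$ records, so

$$y^TMy=2\vartheta L\sigma^2\ge24\eta q^2.$$

*Size.* We have $200\eta q\le\sigma\le200\eta q+\nu$, which gives $\nu t\sigma\le0.021q$. Also $L+2\le24\eta q^2/\sigma^2+5t$. The number of levels used in either factor is at most

$$8\nu t\sigma+(L+2)\sigma\le q/2.$$

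Using $t\eta\le10^{-4}$, the number of records is at most

$$(2L+12t+4)\sigma^2\le5L\sigma^2\le120\eta q^2+25t\sigma^2\le320\eta q^2+q/2\le\delta q^2.$$

*The regressor.* On the unused levels, Bob fills $\lceil\delta q^2/4\rceil$ nonoverlapping $2\times2$ blocks. This adds $n_1\in[\delta q^2,2\delta q^2]$ records. On each block, $z$ is a $\pm1$ checkerboard, $y=0$ and $x=\rho'z$, where $\rho'\in[2\rho,4\rho)$ is a power of two.

The file satisfies Assumption 1. It has $h=1$, fill rate at least $\delta$, and $\Omega_{zx}=\rho'n_1/n\ge\rho$. Its length does not depend on the inputs. Moreover,

$$\hat\beta=\frac{y^TMy}{\rho'n_1}$$

is zero if $\chi=1$ and at least $3\varepsilon$ if $\chi=0$. Lemma 7 gives $S_2>\nu^2-7$, which proves the bound. Alice and Bob use different rows, so numbering her rows first allows the file to be sorted by row.

**Three or more factors.** First let $K=3$. Let $s$ be the largest power of two not exceeding $q/8$, and put

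$$J=3\log_2s,\qquad s_j=\lceil s2^{-j/3}\rceil.$$

Then $s_0=s$, $s_J=1$ and $\sum_{j=1}^Js_j\le5s$.

In the first factor, take disjoint sets $A_1,\dots,A_J$ with $|A_j|=s_{j-1}$, and further levels $a_1,\dots,a_s$. In the second and third factors, take disjoint sets $B_0,\dots,B_J$ and $C_0,\dots,C_J$ with $|B_j|=|C_j|=s_j$. Given $I,I'\subseteq[s]$ as in Lemma 6(ii), the parties put one record in every cell of the following boxes. The last column is used below.

| Party | Box | $y=z$ | Total $T$ |
|---|---|---|---|
| Alice | $\{a_l\}\times B_0\times C_0$, $l\in I$ | 0 | $1\{l\in I\cap I'\}$ |
| Bob | $\{a_l\}\times B_J\times C_J$, $l\in I'$ | 0 | $-1\{l\in I\cap I'\}$ |
| Bob | $A_j\times B_j\times C_0$ and $A_j\times B_0\times C_j$, $1\le j\le J$ | 0 | $2^{J-j}$ each |
| Bob | $A_{j+1}\times B_j\times C_j$, $1\le j<J$ | 0 | $-2^{J-j}$ |
| Bob | $A_1\times B_0\times C_0$ | 1 | $-2^J$ |

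Set $x=0$ on these boxes. Bob also fills an $s\times s\times s$ box on new levels, where $y=0$ and $x=z$ is a $\pm1$ checkerboard. Each factor uses at most $8s\le q$ levels, and $2s^3\le n\le19s^3$. The fill rate is therefore at least $2^{-11}$, and $\Omega_{zx}=s^3/n\ge\rho$.

Suppose $I\cap I'=\emptyset$. For $j\ge1$, assign effect $2^{j-1}$ to $A_j$ and $-2^{j-1}$ to $B_j$ and $C_j$. Assign $2^J$ to $a_l$ for $l\in I'$, and zero to all other levels. These effects fit $y$ exactly, so $My=0$ and $\hat\beta=0$.

Suppose $I\cap I'=\{l^*\}$. By symmetry, $My$ is constant on each box. Orthogonality to the dummy of $a_l$ makes it zero on the boxes with $l\ne l^*$. Orthogonality to the dummies of $a_{l^*},B_J,C_J,A_J,B_{J-1},\dots$ then shows, in this order, that its box totals are proportional to $T$.

Let $\psi$ spread each total $T$ equally over its box. The totals also cancel on $B_0$ and $C_0$, so $D^T\psi=0$. Hence

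$$My=\psi\,\frac{\psi^Ty}{\|\psi\|^2}.$$

Every box has at least $|T|$ cells, so $|\psi_i|\le1$. On the last box of the table, which has $s^3=2^J$ cells, $\psi=-1$. It follows that

$$\psi^Ty=-s^3,\qquad s^3\le\|\psi\|^2\le\sum|T|\le4s^3.$$

Thus Assumption 1 holds, and $\hat\beta=y^TMy/s^3\ge1/4\ge3\varepsilon$.

The parties exchange $|I|$ and $|I'|$ to learn $n$. They can then simulate $\ell$ passes of an $S$-bit algorithm with $2\ell S$ further bits. Lemma 6(ii) gives $S\ge cq/\ell$.

For $K>3$, repeat each record at every combination of levels of the additional factors. The fill rate, the residuals and $\hat\beta$ are unchanged. ∎

## References

N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 67, 2003.

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58, 1999.

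M. Arellano and O. Bover. Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics*, 68, 1995.

B. Barak, M. Hardt, T. Holenstein, and D. Steurer. Subsampling mathematical relaxations and average-case complexity. *SODA*, 2011.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing*, 41, 2012.

D. Clarke, N. Paris, and B. Villena-Roldán. (Frisch-Waugh-Lovell)': On the estimation of regression models by row. arXiv:2311.15829, 2023.

K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

M. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.

E. Epperly and R. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

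S. Gaure. OLS with multiple high dimensional category variables. *Computational Statistics & Data Analysis*, 66, 2013.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM Journal on Computing*, 38, 2008.

O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

K. Jochmans and M. Weidner. Fixed-effect regressions on network data. *Econometrica*, 87, 2019.

J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.

D. Karger and M. Levine. Finding maximum flows in undirected graphs seems easier than bipartite matching. *STOC*, 1998.

J. Kelner and A. Levin. Spectral sparsification in the semi-streaming setting. *Theory of Computing Systems*, 53, 2013.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

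R. Kyng and P. Zhang. Hardness results for structured linear systems. *FOCS*, 2017.

S. Lee and S. Ng. Sketching for two-stage least squares estimation. arXiv:2007.07781v1, 2020.

S. Lee and S. Ng. Least squares estimation using sketched data with heteroskedastic errors. *ICML*, 2022.

A. Owen. The pigeonhole bootstrap. *Annals of Applied Statistics*, 1, 2007.

A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106, 1992.

M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *Journal of the ACM*, 54, 2007.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

E. Verbin and W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*, 2011.

L. Wang, Z. Zhang, and E. Dobriban. Inference in randomized least squares and PCA via normality of quadratic forms. arXiv:2404.00912, 2024.
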